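# On the stability of partial meet revision in probability logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The degrees in a fuzzy belief base are seldom exact. We ask by how much a rational revision operator must magnify an error in them. We work in Booth and Richter's framework, instantiated to probability logic, with bases over $n$ fixed formulas and errors measured in the maximum norm. For errors of size between $n^{-c}$ and $n^{-4}$, where $c\ge4$ is fixed, the best maxichoice operator has worst-case amplification $\Theta(\sqrt n)$, and full meet revision has at least $n-1$. We construct a partial meet operator whose amplification in this range is only $n^{o(1)}$. Some amplification is unavoidable, since in the worst case every partial meet operator suffers a factor $\Omega(\log n/\log\log n)$. If the Relevance postulate is weakened to Core-retainment, the factor can be reduced to 2.

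## 1 INTRODUCTION

In the theory of Alchourrón, Gärdenfors and Makinson [1], an agent makes room for new information by considering the *remainders* of her beliefs, i.e., their maximal parts consistent with the input. She may keep one remainder (*maxichoice*), the meet of them all (*full meet*), or the meet of some (*partial meet*). For deductively closed sets there is a familiar objection to maxichoice: it produces complete theories. For belief bases this objection disappears [10]. Why, then, should an agent ever keep less than a whole remainder?

We give an answer which only makes sense when beliefs come in degrees. Booth and Richter [3] extended partial meet revision to *fuzzy* belief bases and axiomatised it. They also raised the issue of robustness, meaning that a small change in the degree of the input should change the result only slightly. The degrees in the base are just as uncertain as that of the input, and continuity alone says nothing about how accurately they must be known. We therefore let all degrees vary by a given small amount and ask for the least factor by which the result must vary. We call this factor *amplification*, and study it in the probabilistic instance of the framework, where degrees are lower bounds on probabilities [7].

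Fix $c\ge4$ and an error size $h$ with $n^{-c}\le h\le n^{-4}$. The table gives the amplification of the best operator in each class, for the worst list of $n$ formulas, in the maximum norm.

| Class of operators | Amplification |
|---|---|
| Full meet | at least $n-1$ |
| Maxichoice | $\Theta(\sqrt n)$ |
| Partial meet | $\Omega(\log n/\log\log n)$ and $\exp O(\sqrt{\log n\log\log n})$ |
| Relevance weakened to Core-retainment | at most 2 |

Our main result is the upper bound in the third row. It shows that a meet of suitably chosen remainders can be far more stable than any way of choosing a single one.

We know of no earlier bounds on this quantity. The closest work on probabilistic bases is that of Thimm [14], who measures inconsistency by the distance to a consistent base, and of De Bona et al. [5], who place repair by distance minimisation within an AGM-style theory. Our second row applies to every rule that returns a single remainder, whichever distance it minimises. Kumabe and Yoshida [11] study Lipschitz constants of algorithms for covering problems, but they ask for approximately optimal solutions, whereas we need exact meets of maximal ones. The averaging methods familiar from convex Lipschitz selection do not apply directly, since an average of remainders need not be a meet of remainders.

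Sect. 2 recalls the framework and translates it into geometry. Sect. 3 defines amplification and works through three examples. The lower bounds are proved in Sect. 4, the stable operator is built in Sect. 5, and Sect. 6 lists what remains open.

## 2 REVISION IN PROBABILITY LOGIC

A *fuzzy base* assigns degrees in $[0,1]$ to propositional formulas. It is *consistent* if some probability function gives every formula at least its degree. We write $\sqsubseteq,\sqcap,\sqcup$ for the pointwise order, meet and join, and $(\phi/a)$ for the base giving $a$ to $\phi$ and 0 to all else.

The *remainders* of $u$ by $(\phi/a)$ are the maximal $v\sqsubseteq u$ such that $v\sqcup(\phi/a)$ is consistent. They form the set $u\perp(\phi/a)$. A *selection function* $\gamma$ for $u$ picks a non-empty subset of each non-empty remainder set, and defines the *partial meet* revision

$$u\star(\phi/a)=\Big(\bigsqcap\gamma(u\perp(\phi/a))\Big)\sqcup(\phi/a).$$

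An inconsistent input is simply joined to $u$. Booth and Richter [3, Theorem 1] show that these operators are exactly those satisfying the following postulates.

- **Success.** $(\phi/a)\sqsubseteq u\star(\phi/a)$.
- **Consistency.** The result is consistent if the input is.
- **Inclusion.** $u\star(\phi/a)\sqsubseteq u\sqcup(\phi/a)$.
- **Relevance.** If $[u\star(\phi/a)](\theta)<b\le u(\theta)$, then some consistent $v$ with $u\star(\phi/a)\sqsubseteq v\sqsubseteq u\sqcup(\phi/a)$ makes $v\sqcup(\theta/b)$ inconsistent.
- **Uniformity.** The retained part $u\sqcap(u\star(\phi/a))$ depends on the input only through the set of $v\sqsubseteq u$ consistent with it.

Replacing $u\star(\phi/a)\sqsubseteq v$ in Relevance by $(\phi/a)\sqsubseteq v$ gives **Core-retainment**, the graded form of the postulate behind Hansson's kernel operations [9].

### 2.1 LOSSES

Fix a list $\Theta=(\theta_1,\dots,\theta_n)$ of distinct formulas, and identify the bases supported in $\Theta$ with vectors in $[0,1]^n$. Throughout, $\|\cdot\|$ is the maximum norm. Inequalities, meets $\wedge$ and joins $\vee$ of vectors are coordinatewise, and a scalar in a vector expression stands for a constant vector.

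A *problem* is a triple $\pi=(u,\phi,a)$ with $u\in[0,1]^n$, $\phi$ satisfiable and $a\in[0,1]$. (An input with an unsatisfiable formula is either inconsistent or equivalent to a tautology.) For problems with the same $\phi$ we put
$$d(\pi,\pi')=\|u-u'\|+|a-a'|.$$
Problems with different formulas are never compared.

Let $P$ be the convex hull of the 0/1 vectors that classical valuations give to $\Theta$. Define $P_\phi$ in the same way from the models of $\phi$. The probability functions giving $\phi$ at least $a$ yield exactly the vectors in $aP_\phi+(1-a)P$. So a base $v$ is consistent with the input iff it lies in
$$K_\pi=aP_\phi+(1-a)P-\mathbb R^n_+ .$$

We mostly work with the set of sufficient *losses*,
$$C_\pi=\{y\ge0\mid u-y\in K_\pi\}.$$
This is an upward closed polyhedron, so it is defined by finitely many inequalities $\lambda\cdot y\ge b$ with $\lambda\in[0,1]^n$. It contains the vector 1, and with $y$ it contains $y\wedge u$.

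The remainders are the vectors $u-y$ with $y$ minimal in $C_\pi$. Hence *meets of remainders correspond to joins of minimal losses*. Given $u$, the remainder set determines $C_\pi$, so any choice made in terms of $C_\pi$ alone defines a selection function.

The minimal losses form a compact subset of $[0,1]^n$. Indeed, $y$ is non-minimal iff some coordinate is absent from all the defining inequalities tight at $y$, and this is an open condition in $C_\pi$.

**Definition 1** *A vector $\lambda\in[0,1]^n$* supports *$y\in C_\pi$ if $\lambda\cdot y\le\lambda\cdot z$ for all $z\in C_\pi$.*

Taking $z=y\wedge u$ shows that $y_i\le u_i$ whenever $\lambda_i>0$. Supported points can be carried over to nearby problems.

**Lemma 1** *Let $d=d(\pi,\pi')$.*

*(i) If $v$ maximises $\lambda\ge0$ on $K_\pi$, then some $v'$ with $\|v'-v\|\le|a'-a|$ maximises $\lambda$ on $K_{\pi'}$.*

*(ii) If $\lambda$ supports $y\in C_\pi$ and all $y_i>d$, then $\lambda$ supports some $y'\in C_{\pi'}$ with $\|y'-y\|\le d$.*

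*Proof.* (i) Write $v=ap+(1-a)q-s$ with $p\in P_\phi$, $q\in P$ and $s\ge0$. Then $\lambda\cdot s=0$, and we may take $p$ and $q$ to maximise $\lambda$ on $P_\phi$ and $P$: this is automatic for a term with a positive coefficient, and otherwise the choice is free. Put $v'=a'p+(1-a')q-s$.

(ii) All coordinates of $y$ are positive, so $v=u-y$ is a local, and hence a global, maximiser of $\lambda$ on $K_\pi$. Take $v'$ from (i) and put $y'=u'-v'$. Then $\|y'-y\|\le d$, so $y'\ge0$, and $\lambda$ supports $y'$. □

## 3 AMPLIFICATION

An *operator over $\Theta$* specifies a revision operator for every $u\in[0,1]^n$. We call it partial meet, maxichoice or full meet if each of these is. The selection functions of different bases may be unrelated.

**Definition 2** *The* amplification *of $\star$ at resolution $h>0$ is*
$$\kappa_\star(h)=\frac1h\,\sup_{d(\pi,\pi')\le h}\big\|u\star(\phi/a)-u'\star(\phi/a')\big\|.$$

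The supremum ranges over all satisfiable $\phi$. Cutting the segment between two problems into pieces of length at most $h$ gives
$$\|u\star(\phi/a)-u'\star(\phi/a')\|\le2\kappa_\star(h)\,\delta\quad\text{if }\delta\ge\max\{h,d(\pi,\pi')\}.\tag{1}$$

**Question.** How small can $\kappa_\star(h)$ be made, and how does this depend on the principle of minimal change that $\star$ obeys?

### 3.1 EXAMPLES

#### 3.1.1 Full Meet

Let $\Theta$ consist of $n\ge2$ atoms, and let the input be $(\neg(x_1\wedge\dots\wedge x_n)/1)$. A base $v$ is consistent with it iff $\sum_iv_i\le n-1$. Give every atom the degree $1-1/n+s$, where $0\le s\le1/(2n)$. The minimal losses are the $y\ge0$ with $\sum_i y_i=ns$, so full meet leaves every atom with degree $1-1/n-(n-1)s$. Hence $\kappa_\star(h)\ge n-1$ for $h\le1/(2n)$.

#### 3.1.2 Least Squares

Distance minimisation, as in [5], does better. The point of $C_\pi$ of least Euclidean norm is minimal, so choosing it defines a maxichoice operator.

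**Proposition 1** *This operator has $\kappa_\star(h)\le\sqrt n+1$ for all $\Theta$ and $h$.*

*Proof.* Let $y$ be the chosen loss. Since $K_\pi$ is downward closed, $v=u-y$ is the Euclidean projection of $u$ onto $K_\pi$. Equivalently, $v$ maximises the functional $y$ on $K_\pi$. Lemma 1(i) gives a maximiser $v'$ of $y$ on $K_{\pi'}$, which is then the projection of $v'+y$. Projections are non-expansive, so the projection of $u'$ onto $K_{\pi'}$ lies within $\|u'-v'-y\|_2\le\sqrt n\,d(\pi,\pi')$ of $v'$. Finally, $\|v'-v\|\le d(\pi,\pi')$. □

#### 3.1.3 Weakening Relevance

Define
$$t_i=\sup\{\min\nolimits_jy_j\mid y\in C_\pi\text{ is supported by some }\lambda\text{ with }\lambda_i>0\}.$$
Then $0\le t\le u$, and we put $u\star(\phi/a)=(u-t)\sqcup(\phi/a)$.

**Proposition 2** *This operator satisfies Success, Consistency, Inclusion, Core-retainment and Uniformity, and has $\kappa_\star(h)\le2$ for all $\Theta$ and $h$.*

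*Proof.* By Lemma 1(ii), each $t_i$ changes by at most $d(\pi,\pi')$, which gives the bound. Success and Inclusion are immediate.

Suppose $t\notin C_\pi$, and let $s$ be the least scalar with $t\vee s\in C_\pi$. Some defining inequality is tight at $t\vee s$ and involves a coordinate $i$ with $t_i<s$. The definition of $t_i$ then gives $t_i\ge s$, a contradiction. This proves Consistency.

Let $u_i-t_i<b\le u_i$. Choose $y$ and $\lambda$ as in the definition of $t_i$, with $y_i>u_i-b$. The base $v=(u-y)\vee0$ is consistent with the input. The base $v\sqcup(\theta_i/b)$ is not, because its loss has smaller $\lambda$-value than $y$. This proves Core-retainment.

The same argument shows that $u_i-t_i\ge\min\{u_i,a\}$ if $\phi=\theta_i$. So the retained part is always $u-t$, which gives Uniformity. □

## 4 TWO LOWER BOUNDS

Both bounds use only consistent bases of literals and one fixed input $(\phi/1)$ with $\phi\notin\Theta$. We write $w$ for the restriction of the revised base to $\Theta$, i.e., for the meet of the selected remainders. Lists with fewer than $n$ formulas are padded with fresh atoms of degree 0.

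### 4.1 MAXICHOICE OPERATORS

We first show that least squares is optimal among maxichoice operators, up to a constant factor. The proof extracts from a maxichoice operator a retraction onto a subspace. The subspace is of the kind used by Sobczyk [13] to obtain large projection constants, and the averaging is a finite version of Lindenstrauss's linearisation of Lipschitz retractions [12].

**Theorem 1** *For all large $n$ there is a list of $n$ literals over which every maxichoice operator has $\kappa_\star(h)\ge\sqrt n/50$ for all $h\le n^{-4}$.*

*Proof.* Let $m=4^k$ be the largest power of 4 with $2m\le n$. Let $U$ be the $k$-th tensor power of the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. Then $U^2=I$, all entries of $U$ are $\pm m^{-1/2}$, and $U$ has an orthogonal basis of eigenvectors with entries $\pm1$. Let $F$ be the fixed space of $U$, and let $\mathcal B$ consist of the basis vectors in $F$.

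Let $\Theta$ consist of $x_j$ and $\neg x_j$ for $j\le m$. Let $\phi$ be a formula whose models, written as $\pm1$ vectors, are the elements of $\mathcal B\cup-\mathcal B$. For $z\in[-1,1]^m$ define the base $u_z$ by
$$u_z(x_j)=\frac{1+z_j}2,\qquad u_z(\neg x_j)=\frac{1-z_j}2.$$
Then $P_\phi$ consists of the $u_f$ with $f\in\operatorname{conv}(\mathcal B\cup-\mathcal B)$. By Cauchy–Schwarz, this hull contains every $f\in F$ with $\|f\|\le m^{-1/2}$.

The chosen remainder of $u_z$ has the form $w=u_z\wedge u_f$ with $f\in F$. We can recover $f=R(z)$ from it, since
$$f_j=2\big(w(x_j)-w(\neg x_j)\big)-z_j.$$
Put $T(z)=R(2hz)/(2h)$ for integer vectors with $\|z\|\le24m^{5/2}$. On this domain $\|2hz\|\le m^{-1/2}$. Thus $T$ takes values in $F$, fixes the points of $F$ in its domain, and is Lipschitz with constant $L=2\kappa_\star(h)+1$.

Let $e_j$ be the unit vectors, and put
$$s_j=\sqrt m\,Ue_j\in\{\pm1\}^m,\qquad b_j=s_j+\sqrt m\,e_j\in F\cap\mathbb Z^m.$$
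Let $M=8m^{3/2}$ and $Z=\sum_j\mu_je_j+\sum_j\nu_jb_j$, where all coefficients are independent and uniform on $\{0,\dots,M-1\}$. Define
$$g(z)=\mathbb E[T(Z+z)-T(Z)],$$
and let $Q$ be the linear map with $Qe_j=g(e_j)$. All arguments of $T$ below have norm at most $3mM=24m^{5/2}$.

With $D(x)=T(x+z)-T(x)$ we have
$$g(z+e_j)-g(z)-g(e_j)=\mathbb E[D(Z+e_j)-D(Z)].$$
The average over $\mu_j$ telescopes, so this has norm at most $2L\|z\|/M$. Walking from 0 to $z$ in $\|z\|_1$ unit steps gives
$$\|g(z)-Qz\|\le2L\|z\|\,\|z\|_1/M.$$
For $z=s_j$ and $z=b_j$ the right side is at most $L$. In particular $\|Qs_j\|\le2L$.

For an integer vector $f\in F$ we have $\|T(\sum_j\mu_je_j+f)-f\|\le LM$. Telescoping over $\nu_j$ therefore gives $\|g(b_j)-b_j\|\le2L$, and so $\|Qb_j-b_j\|\le3L$.

Since $Q$ maps into $F$, we have $\operatorname{tr}(QU)=\operatorname{tr}(UQ)=\operatorname{tr}Q$. Hence
$$m(\sqrt m-1-3L)\le\sum_j(Qb_j)_j=2\sum_j(Qs_j)_j\le4mL.$$
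So $L\ge(\sqrt m-1)/7$, and $m>n/8$ finishes the proof. □

### 4.2 ARBITRARY PARTIAL MEET OPERATORS

A meet of several remainders does not determine a point of $F$, so the general case needs a different argument. We arrange that retaining one block of beliefs removes every reason to weaken the next block. Stability then carries this effect from base to base.

**Theorem 2** *There is $c_*>0$ such that, for all large $n$, there is a list of $n$ atoms over which every partial meet operator has $\kappa_\star(h)\ge c_*\log n/\log\log n$ for all $h\le n^{-2}$.*

*Proof.* For an integer $L\ge2$ put
$$k=4L+\lceil2L\ln(2L)\rceil,\qquad c_i=3^i(2L^2+2L+1),\qquad N=c_k+1.$$
Take atoms $x_1,\dots,x_N$ and disjoint blocks $B_{j,i}$ of $c_i$ further atoms, for $1\le j\le N$ and $0\le i\le k$. There are at most $2N^2=\exp O(L\log L)$ atoms. Choose the largest $L$ with $2N^2\le n$. It suffices to refute $\kappa_\star(h)\le L/2$.

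Let $\phi$ say that at most half of the atoms are true in $\{x_1,\dots,x_N\}$, and also in each set $\{x_l\mid l\ne j\}\cup B_{j,i}$. All these sets have even size. For the rest of the proof we describe degrees by their *offsets* from $1/2$.

*Claim. A base with offsets $\xi$, where $\|\xi\|\le1/N$, is consistent with $(\phi/1)$ iff*
$$\sum_l\xi(x_l)\le0\quad\text{and}\quad\sum_{l\ne j}\xi(x_l)+\sum_{x\in B_{j,i}}\xi(x)\le0\ \text{ for all }j,i.\tag{2}$$

Necessity follows by taking expectations. For sufficiency, recall that the part of a unit cube on which the coordinate sum lies between two integers has 0/1 vertices. So we can draw $x_1,\dots,x_N$ with the prescribed probabilities in such a way that $N/2-1$ or $N/2$ of them are true.

Given this draw, $\phi$ allows $b=(N-1+c_i)/2-\sum_{l\ne j}x_l$ true atoms in $B_{j,i}$, and $4/9\le b/c_i\le2/3$. Let $\bar\xi$ be the mean offset in the block. Make exactly $b$ of its atoms true, giving each atom $x$ the conditional probability $b/c_i+\xi(x)-\bar\xi\in[0,1]$. By (2), $\mathbb E[b]/c_i\ge1/2+\bar\xi$. Hence $x$ has probability at least $1/2+\xi(x)$, which proves the claim.

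Put $\varepsilon=1/(LN)$. For $|\sigma|\le\varepsilon$ and $0\le r\le\varepsilon$, let $u^j(\sigma,r)$ have offset $\sigma$ on every $x_l$, offset $r$ on $B_{j,0},\dots,B_{j,k}$, and offset 0 on the other blocks.

Suppose $\kappa_\star(h)\le L/2$. By (1), moving the base by at most $\delta$ moves $w$ by at most $L\delta$, provided $\delta\ge h$. Every $\delta$ used below is at least $\varepsilon/(4L^2)\ge N^{-2}\ge h$. The base with zero offsets is retained entirely, so the offsets of $w$ have size at most $L\varepsilon=1/N$. The claim thus applies to every vector between $w$ and the base.

Fix $j$. Choose points $(\sigma_i,r_i)$, for $i=k,\dots,0$, leading from $(-\varepsilon,\varepsilon)$ to $(\varepsilon,\varepsilon/(2L))$ as follows. First increase $\sigma$ in $4L$ equal steps. Then repeatedly multiply $r$ by $1-1/(2L)$, never going below $\varepsilon/(2L)$. The step from $i$ to $i-1$ has length at most $r_i/(2L)$.

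We show by downward induction that at $u^j(\sigma_i,r_i)$ the offsets of $w$ on $B_{j,i}$ equal $r_i$. For $i=k$ the whole base satisfies (2). Assume the statement for $i$. At the next base, $w$ has offsets at least $r_i/2$ on $B_{j,i}$. Every selected remainder $\xi$ therefore satisfies
$$\sum_{l\ne j}\xi(x_l)\le-c_ir_i/2\le-c_{i-1}r_{i-1}.$$
Raising all of $B_{j,i-1}$ to $r_{i-1}$ then preserves (2). By maximality, $\xi$ already has these values. This holds for every selected remainder, and hence for $w$.

At the last base, every selected remainder satisfies $\sum_{l\ne j}\xi(x_l)\le-c_0r_0\le-(L+1)\varepsilon$. Raise $\xi(x_j)$ to $\varepsilon$. The sum over all the $x_l$ is then at most $-L\varepsilon$. The inequalities with index $j'\ne j$ still hold, since $\xi(x_{j'})\ge-L\varepsilon$ and their blocks have offsets at most 0. Those with index $j$ are unaffected. By maximality again, $w$ has offset $\varepsilon$ at $x_j$.

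Finally move to $u^j(\varepsilon,0)$. There the offset of $w$ at $x_j$ is at least $\varepsilon-Lr_0=\varepsilon/2$. But this base does not depend on $j$, so $w$ violates the first inequality of (2). □

## 5 A STABLE PARTIAL MEET OPERATOR

We now come to the main result.

**Theorem 3** *Over every list of $n$ formulas there is a partial meet operator such that, for all $0<h\le1/40$,*
$$\kappa_\star(h)\le3200\,\Lambda^2\exp\sqrt{8\ln\Lambda\,\ln(1/h)},\qquad\text{where }\Lambda=300\ln^2(n/h).$$
*In particular, for fixed $c$ and $n^{-c}\le h\le1/40$, its amplification is $\exp O(\sqrt{\log n\log\log n})$.*

The idea is to take the join of a set of nearly minimal losses, with a tolerance that grows with a parameter called time. By Lemma 1, perturbing the problem amounts to a small shift in time. So we need a join which grows slowly.

To slow it down, we approach each new point through small convex steps, restoring near-minimality after each. Restoring it may lower some coordinates abruptly, but this does not affect a join which also contains the earlier points. It is here that we need more than one remainder.

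### 5.1 CERTIFIED LOSSES

Our notion of near-minimality is a quantitative relative of proper efficiency [6]. Lemma 3 is in the spirit of the density theorem of Arrow, Barankin and Blackwell [2].

**Definition 3** *A point $y\in C_\pi$ is $(r,R,\beta)$-certified if $y\ge r$ and $y$ is supported by some $\lambda$ with $\lambda_i\ge\beta$ whenever $y_i>R$.*

We always have $\beta>0$ and $R\le1$, so certified points satisfy $y\le1$.

**Lemma 2** *If $A$ is $(r,R,\beta)$-certified, $y\in C_\pi$ and $y\le A+\beta R/n$, then $y\ge A-R$.*

*Proof.* This is clear in coordinates with $A_i\le R$. In any other coordinate we have $\lambda_i\ge\beta$ and $0\le\lambda\cdot(y-A)\le\lambda_i(y_i-A_i)+\beta R$. □

**Lemma 3** *Let $0<\beta\le1/2$, $r>0$, $z\in C_\pi$ and $r\le z\le1$. Then there is an $(r,r,\beta)$-certified point $y\le z+2n\beta$.*

*Proof.* Let $y$ minimise
$$\beta\sum_iy_i+(1-\beta)\sum_i\max\{y_i-z_i,0\}$$
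over the points of $C_\pi$ with $y\ge r$. Comparison with $z$ bounds the minimum by $n\beta$, so $y\le z+2n\beta$.

All subgradients of the objective lie in $[\beta,1]^n$. By the optimality conditions for this polyhedral programme, one of them equals $\lambda+\nu$, where $y$ minimises $\lambda$ on $C_\pi$, $\nu\ge0$, and $\nu_i=0$ whenever $y_i>r$. Since $C_\pi$ is upward closed, $\lambda\ge0$. So $\lambda$ is the required certificate. □

### 5.2 SCHEMES

**Definition 4** *A $(\rho,J,\beta)$-scheme assigns to each problem $\pi$ and each $\tau\in[0,\rho]$ a vector $Y_\pi(\tau)\in[0,1]^n$, depending on $\pi$ only through $C_\pi$, such that:*

**(S1)** *$Y_{\pi'}(\tau')\ge Y_\pi(\tau)-d(\pi,\pi')$ whenever $d(\pi,\pi')\le\tau'-\tau$.*

**(S2)** *$Y_\pi(\rho)\le Y_\pi(0)+J$.*

**(S3)** *$Y_\pi(0)$ is the join of a non-empty set of $(4\rho,J,\beta)$-certified points.*

Condition (S1) is modelled on the interleavings of persistence theory [4]. With $\pi=\pi'$ it says that $Y_\pi$ is non-decreasing. Together with (S2) it gives
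$$\|Y_\pi(0)-Y_{\pi'}(0)\|\le J+\rho\quad\text{if }d(\pi,\pi')\le\rho.\tag{3}$$
So a scheme is stable at one resolution. The next lemma makes it stable at a much finer one.

**Lemma 4** *Let $Y$ be a $(\rho,J,\beta)$-scheme with $40\rho\le J\le1$ and $\beta\le1$. Put*
$$\beta^+=\beta(\rho/n)^5,\qquad m=\lceil10(J/\rho)\ln(1/\beta^+)\rceil,\qquad\Delta=\rho/(m+1).$$
*Then there is a $(\Delta,5\rho,\beta^+)$-scheme $Y^+$ with $\|Y_\pi^+(0)-Y_\pi(0)\|\le4m\rho$ for all $\pi$.*

*Proof.* We omit $\pi$ where it is fixed. Put $\alpha=\beta(\rho/n)^2$. For $\tau\in[0,\rho]$ we make the following definitions, by recursion on $\lfloor\tau/\Delta\rfloor$.

- A *source* at time $\tau$ is a $(4\rho-\tau,4\rho+\tau,\alpha)$-certified point $y\le Y(\tau)+\rho+2\tau$.
- A *successor* at time $\tau\ge\Delta$ is a $(2\rho-\tau,2\rho+\tau,\beta^+)$-certified point $y\le G(\tau-\Delta)+\rho+2\tau$.
- $G(\tau)$ is the join of all sources and successors at time $\tau$.

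*Step 1: there are enough sources.* Let $A$ be one of the points in (S3). Lemma 3 gives a $(4\rho,4\rho,\alpha)$-certified $y\le A+2n\alpha$. Since $2n\alpha\le\beta\rho/n$, this $y$ is a source at all times, and Lemma 2 gives $y\ge A-J$. On the other hand, (S2) bounds every source by $Y(0)+J+3\rho$. Thus
$$G(\tau)\ge Y(0)-J,\qquad\text{and every source is at most }Y(0)+2J.\tag{4}$$

*Step 2: $G$ satisfies (S1).* Let $d=d(\pi,\pi')\le\tau'-\tau$, and let $y$ be a source or successor for $\pi$ at time $\tau$. Its coordinates are at least $2\rho-\tau>d$. Lemma 1(ii) gives $y'\in C_{\pi'}$ within $d$ of $y$, with the same supporting vector. So $y'$ is certified with the parameters required at time $\tau'$.

If $y$ is a source, then (S1) for $Y$ gives
$$y'\le Y_\pi(\tau)+\rho+2\tau+d\le Y_{\pi'}(\tau')+\rho+2\tau',$$
so $y'$ is a source for $\pi'$ at time $\tau'$. If $y$ is a successor, the same calculation applies with $G(\,\cdot-\Delta)$ in place of $Y$, by induction on $\lfloor\tau/\Delta\rfloor$. Taking joins proves (S1).

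*Step 3: every source $A$ at time $\rho$ satisfies $A\le G(m\Delta)+5\rho$.* Such an $A$ is $(3\rho,5\rho,\alpha)$-certified. By (4), $A\le G(\tau)+3J$ for all $\tau$.

Put $\eta=\rho/(10J)$, and let $y^0$ be any source at time 0. Suppose $s<m$ and we have $y^s\in C_\pi$ with $2\rho\le y^s\le G(s\Delta)$. Lemma 3 gives a $(2\rho,2\rho,\beta^+)$-certified point
$$y^{s+1}\le(1-\eta)y^s+\eta A+2n\beta^+.\tag{5}$$
The right side is at most $G(s\Delta)+3\eta J+2n\beta^+\le G(s\Delta)+\rho$. So $y^{s+1}$ is a successor at time $(s+1)\Delta$, and the construction continues.

Iterating (5), and using $y^0-A\le1$ and $J\le 1$, we get
$$y^m-A\le e^{-\eta m}+\frac{2n\beta^+}\eta\le\frac{21n\beta^+}\rho\le\frac{\alpha\rho}n.$$
Lemma 2 now gives $A-5\rho\le y^m\le G(m\Delta)$.

*Step 4: the new scheme.* Put $Y^+(\tau)=G(m\Delta+\tau)$ for $0\le\tau\le\Delta$. This depends only on $C_\pi$, and (S1) holds by Step 2.

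At time $\rho=(m+1)\Delta$, sources are at most $G(m\Delta)+5\rho$ by Step 3, and successors are at most $G(m\Delta)+3\rho$ by definition. This gives (S2). All sources and successors are $(\rho,5\rho,\beta^+)$-certified and $\rho\ge4\Delta$, which gives (S3).

Finally, (4) and induction on the number of steps give
$$Y(0)-J\le G(m\Delta)\le Y(0)+2J+3m\rho,$$
and $2J\le m\rho$. □

### 5.3 PASSING TO THE LIMIT

*Proof of Theorem 3.* The constant vector 1 is a $(1/40,1,1)$-scheme, with $\lambda=0$ as certificate. Starting from it, apply Lemma 4 repeatedly to get $(\rho_k,J_k,\beta_k)$-schemes $Y^k$. The hypotheses of the lemma are preserved at each step. Put
$$L_k=J_k/\rho_k,\qquad\ell_k=\ln(1/\beta_{k+1})=5\sum_{j\le k}\ln(n/\rho_j),\qquad D_k=L_{k+1}\rho_k.$$
Then $L_0=40$, and Lemma 4 gives
$$50\ell_kL_k\le L_{k+1}\le60\ell_kL_k,\qquad\rho_{k+1}=\frac{5\rho_k}{L_{k+1}},\qquad\|Y^{k+1}_\pi(0)-Y^k_\pi(0)\|\le D_k.$$

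*Convergence.* We have $\ell_{k+1}\le2\ell_k+5\ln L_{k+1}$ and $L_{k+1}\ge2000\ell_k>36000$. Hence
$$D_{k+1}/D_k\le300\,\ell_{k+1}/L_{k+1}\le3/4.$$
So $Y^k_\pi(0)$ converges to a vector $X_\pi$, with $\|X_\pi-Y_\pi^k(0)\|\le4D_k$.

*The limit is a join of minimal losses.* Fix a coordinate $i$. For each $k$, (S3) gives a certified $A\le Y^k_\pi(0)$ with $A_i\ge Y^k_\pi(0)_i-J_k$. Choose a minimal loss $y^k\le A$. By Lemma 2, $y_i^k\ge Y_\pi^k(0)_i-2J_k$. Since $J_k\to0$, compactness yields a minimal loss $y\le X_\pi$ with $y_i=(X_\pi)_i$.

Now select all remainders $u-y$ with $y\le X_\pi$. This is a selection function, because $X_\pi$ depends only on $C_\pi$. The meet of the selected remainders is exactly $u-X_\pi$.

*Amplification.* Choose $k$ with $\rho_{k+1}<h\le\rho_k$. If $d(\pi,\pi')\le h$, then by (3) the revised bases differ by at most
$$8D_k+J_k+2\rho_k\le9D_k=\tfrac95L_{k+1}^2\rho_{k+1}.$$
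Hence $\kappa_\star(h)\le2L_{k+1}^2$.

It remains to bound $L_{k+1}$. Since $k+1\le\ln(1/\rho_k)\le\ln(1/h)$, we have $60\ell_j\le\Lambda$ for $j\le k$. Put $b_j=\ln(L_j/5)$. Then $0\le b_{j+1}-b_j\le\ln\Lambda$ for $j\le k$, while
$$b_1+\dots+b_k=\ln(\rho_0/\rho_k)\le\ln(1/h).$$
Summing the inequalities $b_j^2-b_{j-1}^2\le2b_j\ln\Lambda$ gives $b_k\le b_0+\sqrt{2\ln\Lambda\ln(1/h)}$. Therefore
$$L_{k+1}\le40\,\Lambda\exp\sqrt{2\ln\Lambda\ln(1/h)},$$
and the theorem follows. □

By the inequality of arithmetic and geometric means, the theorem also says that, for every $\epsilon>0$, an error of size $h\le1/40$ changes the revised base by at most $3200\,\Lambda^{2+2/\epsilon}h^{1-\epsilon}$. So one operator is Hölder continuous of every exponent below 1, and for each such exponent its constant is polylogarithmic in $n$.

## 6 CONCLUSION

Maxichoice, Relevance and Core-retainment express successively weaker demands for minimal change. In probability logic, for errors between $n^{-c}$ and $n^{-4}$, they have three different asymptotic prices in stability. In particular there is a reason to prefer partial meet to maxichoice which owes nothing to deductive closure, or to the usual argument from ties between remainders [8]. An agent who always keeps a whole remainder must, on some bases, react far more sharply to small errors than the postulates require.

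Several questions remain. There is a gap between Theorems 2 and 3. The bound of Theorem 3 also grows as $h\to0$ with $n$ fixed, so for the exact Lipschitz constant of partial meet revision we know only that the optimum lies between $\Omega(\log n/\log\log n)$ and $O(\sqrt n)$. The lower bounds perturb the base, and we do not know whether they survive when only the input degree varies. Finally, we have not shown that our selection function can be computed efficiently, or that it can be generated by a preference relation on remainders.
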